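# Can a Regression Procedure Be Efficient on a Set of Fractional Dimension?

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with standard normal errors, each parameter of a regular model costs $1/n$ in squared $L_2$ risk. Conversely, Yang (2007) showed that the functions of bounded norm on which one procedure has risk at most $C/n$ form a set of finite metric dimension. A standard refinement bounds this dimension by $C$. We ask when the bound can be reached. For subsets of smooth models with a given number of parameters, it can be reached, or even approached, only if $C$ is an integer. For one-parameter models we determine the order of the shortfall near $C=1$: the largest dimension compatible with risk $(1-\eta)/n$ is $1-\Theta(\sqrt{\eta/\log(1/\eta)})$. Without smoothness, and with a uniform design, every real $C\ge1$ is reached asymptotically. Below a sharp constant $c_*\approx0.48$, a bounded class must be finite.

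## 1 Introduction

Metric entropy governs minimax rates of convergence in great generality (Birgé (1986), Yang and Barron (1999), Prasadan and Neykov (2024)). Such results hold up to constant factors. Relations with exact constants are known for special classes such as ellipsoids (see Allard (2025)).

Yang (2007) used this connection to limit the power of an arbitrary procedure. At the parametric rate, his Theorem 2 and inequality (3) show that the functions of bounded norm estimated with risk at most $C/n$ for all $n$ have $\epsilon$-entropy at most $2C\log(1/\epsilon)+O(1)$. Parametric families show that the logarithmic order is right. Here, however, the constant is the quantity of interest, because the coefficient of $\log(1/\epsilon)$ is a dimension. It also measures superefficiency. In a $k$-parameter model, the parameters at which an estimator improves on $k/n$ form a null set (Le Cam (1953), Barron and Hengartner (1998)), and one may ask how large that set can be for a given improvement.

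The closest earlier results suggest a price of exactly $1/n$ per dimension, whether or not the dimension is an integer. Haussler and Opper (1997) showed, under regularity conditions, that a class of metric dimension $d$ has minimax *cumulative* Kullback–Leibler risk asymptotic to $(d/2)\log n$. Wu and Verdú (2011) studied the normalized *Bayes* risk of a fixed prior in Gaussian noise. It oscillates for the Cantor distribution, but for other priors it converges to the information dimension, and any limit in $[0,1]$ can occur.

We show that the answer changes when the risk is averaged over neither the sample size nor the parameter. Inside a smooth model, a set of fractional dimension always costs strictly more than $1/n$ per dimension, however the set and the procedure are chosen. This is a statistical counterpart of the theorem of Marstrand (1964) that measures on Euclidean space can have positive finite densities only in integer dimensions. Our proof borrows from Kirchheim and Preiss (2002) the idea of showing that an extremal measure has an analytic variety as its support. Their hypothesis concerns masses of balls and is linear in the measure. Ours concerns the risk of a Bayes rule, so their theorem does not apply directly.

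Section 2 gives the setting and the basic dimension bound. Section 3 proves the integrality theorem. Section 4 applies it to superefficiency and gives a sharp quantitative version for one parameter. Section 5 treats classes that need not lie in a smooth model.

## 2 Bounding dimension through risk

We observe i.i.d. pairs $Z^n=(X_i,Y_i)_{i=1}^n$ with
$$Y_i=f(X_i)+\varepsilon_i .$$
The design distribution $P_X$ is known, and the errors are standard normal and independent of the design. Let $\|\cdot\|$ be the $L_2(P_X)$ norm. A procedure $\delta$ has risk $R(f;n;\delta)=E\|f-\hat f_n\|^2$, and a class $\mathcal F$ has minimax risk $R(\mathcal F;n)$. By Jensen's inequality, allowing randomized estimators changes nothing. Let $M(\epsilon;\mathcal F)$ be the logarithm of the $\epsilon$-packing number. Define the *risk constant* and the *dimension* by
$$\kappa(\mathcal F)=\limsup_{n\to\infty}nR(\mathcal F;n),\qquad \dim\mathcal F=\limsup_{\epsilon\to0}\frac{M(\epsilon;\mathcal F)}{\log(1/\epsilon)} .$$
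Yang's class
$$\mathcal F(\{C/n\};\delta)=\{f:\|f\|\le A,\ R(f;n;\delta)\le C/n\text{ for all }n\ge1\}$$
has risk constant at most $C$. Throughout, $c$ denotes a positive constant that may change from line to line.

The following refinement of Yang's bound uses only familiar ideas (compare Haussler and Opper (1997)). It serves as our benchmark.

THEOREM 1: *If $\mathcal F$ is bounded in $L_2$, then $\dim\mathcal F\le\kappa(\mathcal F)$.*

PROOF: Let $C>\kappa(\mathcal F)$. Take estimators $\hat f_i$ with risk at most $C/i$ on $\mathcal F$ for large $i$, and $\hat f_i=0$ otherwise. As in Yang (2007), the Kullback–Leibler divergence of the law of $Z^n$ from the product of the plug-in predictive densities is
$$\tfrac12\sum_{i=0}^{n-1}E\|f-\hat f_i\|^2\le\tfrac C2\log n+c .$$
This bounds the mutual information between $f$ and $Z^n$ when $f$ is uniform on a finite $\epsilon$-packing $N$. For $n=\lceil\epsilon^{-2}\log(1/\epsilon)\rceil$, the member of $N$ nearest to $\hat f_n$ is wrong with probability at most $4C/\log(1/\epsilon)$. Fano's inequality gives $\log|N|\le(C+o(1))\log(1/\epsilon)$. ∎

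## 3 Which dimensions can be served efficiently inside a smooth model?

A *smooth $k$-parameter model* is a continuously Fréchet differentiable map $\theta\mapsto f_\theta$ from an open set $\Theta\subset\mathbb R^k$ into $L_2(P_X)$, such that the vector $\dot f_\theta$ of partial derivatives has a nonsingular Gram matrix $\Gamma(\theta)$. Linear models with linearly independent terms are examples. A class is *$k$-parametric* if it equals $\{f_\theta:\theta\in S\}$ for such a model and an arbitrary set $S$ with compact closure in $\Theta$. Put
$$d_k(C)=\sup\{\dim\mathcal F:\ \mathcal F\text{ is $k$-parametric and }\kappa(\mathcal F)\le C\},$$
where the supremum also runs over models and design distributions.

THEOREM 2: *If $C\in\{1,\dots,k\}$, then $d_k(C)=C$. If $C>0$ is not an integer, there is $\eta=\eta(C,k)>0$ such that*
$$d_k(C+\eta)\le C-\eta .$$

REMARKS:

1. For noninteger $C$ and any $\delta$, every $k$-parametric subset of $\mathcal F(\{C/n\};\delta)$ therefore has entropy at most $(C-\eta+o(1))\log(1/\epsilon)$.

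2. The gap $\eta$ does not depend on the procedure, the model or the design. It comes from a compactness argument and is not explicit.

The proof has three parts. We pass to a normal location problem. From nearly extremal sets we extract a prior whose Bayes rule has constant normalized risk on its support at every noise level. Finally we show that this constant is an integer.

Let $B(x,s)$ be a closed Euclidean ball and $W$ a standard normal vector. For $S\subset\mathbb R^k$ and the observation $Y=\theta+t^{-1/2}W$, put
$$\rho_t(S)=t\inf_{\hat\theta}\sup_{\theta\in S}E|\hat\theta(Y)-\theta|^2,\qquad\kappa_G(S)=\limsup_{t\to\infty}\rho_t(S).$$

LEMMA 1: *If $\mathcal F$ is $k$-parametric and $C'>\kappa(\mathcal F)$, there is a bounded $S\subset\mathbb R^k$ with $\dim S\ge\dim\mathcal F$ and $\kappa_G(S)<C'$.*

PROOF: Fix $C\in(\kappa(\mathcal F),C')$ and a small $\tau>0$. Cover the parameter set by finitely many closed balls in $\Theta$ on each of which, after a linear change of variable, $(1-\tau)I\preceq\Gamma\preceq(1+\tau)I$. The model is Lipschitz on each ball. Hence the part $S$ of the parameter set in one of them has $\dim S\ge\dim\mathcal F$. We claim that for each fixed $L$,
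$$\limsup_{t\to\infty}\ \sup_{x\in S}\ \rho_t\big(S\cap B(x,Lt^{-1/2})\big)\le\frac{1+2\tau}{1-\tau}\,C.\tag{1}$$

It suffices to consider sequences $t\to\infty$ and $x\to x_0$. Put
$$n=\lfloor t/(1+2\tau)\rfloor,\qquad B=B(x,Lt^{-1/2}),\qquad g_\theta=f_x+(\theta-x)^T\dot f_{x_0}.$$
Uniformly on $B$ we have $\|f_\theta-g_\theta\|=o(n^{-1/2})$. By Pinsker's inequality, the laws of $Z^n$ under $f_\theta$ and $g_\theta$ are at total variation distance $o(1)$.

Take an estimator with risk at most $C/n$ on $\mathcal F$ and project it onto the convex set $\{g_\theta:\theta\in B\}$, obtaining $g_{\hat\theta}$. For $\theta\in S\cap B$, the loss $n\|g_{\hat\theta}-g_\theta\|^2$ is bounded and has mean at most $C+o(1)$ under $f_\theta$. The same then holds under $g_\theta$, so
$$nE_{g_\theta}|\hat\theta-\theta|^2\le C/(1-\tau)+o(1).$$

Let $\Phi$ be the matrix with rows $\dot f_{x_0}(X_i)^T$. The event $\Phi^T\Phi\preceq tI$ has probability tending to one. Given $Y$, draw a design conditioned on this event, and take as responses
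$$(f_x(X_i))_{i\le n}+\Phi(Y-x)+\zeta,\qquad \zeta\sim N(0,I-\Phi\Phi^T/t).$$
This simulates a sample from $g_\theta$ conditioned on the event. Conditioning multiplies the risk by at most $1+o(1)$, which proves (1).

An observation of precision $(1+\tau)t$ is equivalent to independent observations $Y'$ and $Y$ of precisions $\tau t$ and $t$. Let $\hat x$ be the point nearest to $Y'$ in a finite $t^{-1/2}$-net of $S$. Then
$$\sqrt t\,|\hat x-\theta|\le V:=1+2|W'|/\sqrt\tau ,$$
where $W'$ is the standardized noise of $Y'$. Apply to $Y$ the estimator in (1) for the ball centered at $\hat x$, with values in that ball. The event that $\theta$ lies outside the ball contributes at most $4E[V^2\mathbf 1\{V>L\}]$ to the normalized risk. Letting $L\to\infty$ gives $\kappa_G(S)\le C(1+\tau)(1+2\tau)/(1-\tau)$, which is below $C'$ for small $\tau$. ∎

Let $\omega(\theta)=(1+|\theta|)^{-k-1}$. Call a nonzero Borel measure $\mu$ on $\mathbb R^k$ *tempered* if $\int\omega\,d\mu<\infty$. Define
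$$G_t(y)=\int e^{-t|y-\theta|^2/2}\mu(d\theta),$$
and let $\bar\theta_t(y)$ be the mean of the posterior $e^{-t|y-\theta|^2/2}\mu(d\theta)/G_t(y)$. For every $x\in\mathbb R^k$, set
$$r_\mu(x,t)=tE|\bar\theta_t(x+t^{-1/2}W)-x|^2,\qquad F_\mu(x,t)=E\log G_t(x+t^{-1/2}W).$$
Part (a) of the next lemma is the pointwise form of the I-MMSE identity of Guo, Shamai and Verdú (2005); see George, Liang and Xu (2006) and Verdú (2010).

LEMMA 2: *Let $\mu$ be tempered.*

*(a) $\partial_tF_\mu(x,t)=-r_\mu(x,t)/(2t)$, and $r_\mu$ is continuous.*

*(b) $F_\mu(\cdot,t)$ extends to an entire function on $\mathbb C^k$.*

*(c) If $\mu_j\to\mu$ vaguely, $\mu_j(B(0,1))=1$ and $\sup_j\int\omega\,d\mu_j<\infty$, then $r_{\mu_j}\to r_\mu$ locally uniformly on $\mathbb R^k\times(0,\infty)$.*

PROOF: For $t$ in a compact subset of $(0,\infty)$,
$$e^{-c(1+|y|^2)}\le G_t(y)\le c(1+|y|)^{k+1}.$$
Thus $F_\mu(\cdot,t)$ is the convolution of a Gaussian with a function of quadratic growth, which gives (b).

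Write $\langle\cdot\rangle$ for posterior expectation. By Jensen's inequality,
$$\tfrac t4\langle|\theta-y|^2\rangle\le\log\big(G_{t/2}(y)/G_t(y)\big)\le c(1+|y|^2).\tag{2}$$
In (c), these bounds are uniform in $j$. Also, the posterior means converge along every convergent sequence $(y_j,t_j)$, because the bound on $\int\omega\,d\mu_j$ controls the tails. Dominated convergence gives (c) and the continuity of $r_\mu$.

Finally,
$$F_\mu(x,t)=-\frac k2+E\log\int\exp\Big(\sqrt t\,W^T(\theta-x)-\frac t2|\theta-x|^2\Big)\mu(d\theta).$$
Differentiate in $t$ and integrate by parts in $W$; both steps are justified by (2). The result is
$$\tfrac12E\big[\langle|\theta-\bar\theta_t|^2\rangle-\langle|\theta-x|^2\rangle\big]=-\tfrac12E|\bar\theta_t-x|^2 .\qquad∎$$

Call a tempered measure a *$C$-equalizer* if $r_\mu(x,t)=C$ for all $x\in\operatorname{supp}\mu$ and all $t>0$.

LEMMA 3: *Let $C>0$. Suppose that for every $\tau>0$ there is a bounded $S\subset\mathbb R^k$ with $\kappa_G(S)<C+\tau$ and $\dim S>C-\tau$. Then a $C$-equalizer exists on $\mathbb R^k$.*

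PROOF: Here $c$ depends only on $C$ and $k$. Fix a small $\tau$ and a corresponding $S$, and put $C'=C+\tau$. After dilating $S$, we may assume that for each $t\ge1$ some estimator $\theta_t^*$ has normalized risk at most $C'$ on $S$.

*A prior that is nearly least favorable at most scales.* For arbitrarily small $\epsilon$, the set $S$ has an $\epsilon$-packing with at least $\epsilon^{-(C-\tau)}$ points. Let $\nu$ be uniform on it, let $I(t)$ be the mutual information between $\theta\sim\nu$ and $Y$, and put $T=\epsilon^{-2}\log(1/\epsilon)$. At precision $T$, the nearest packing point is wrong with probability $o(1)$. Also $I(1)\le(\operatorname{diam}S)^2/2$. For small $\epsilon$, Fano's inequality therefore gives
$$2\big(I(T)-I(1)\big)\ge(C-2\tau)\log T .$$
Put $e(t)=C'-\int r_\nu(x,t)\,\nu(dx)$, which is nonnegative for $t\ge1$. Since $I(t)=-k/2-\int F_\nu(x,t)\,\nu(dx)$, Lemma 2(a) yields
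$$\int_1^Te(t)\,\frac{dt}t\le3\tau\log T .$$

*Its Bayes rule has nearly constant risk.* Let $\Delta(x)=tE_x|\theta_t^*-\bar\theta_t|^2$. The orthogonality property of the posterior mean gives $\int\Delta\,d\nu\le e(t)$. On $S$, the triangle inequality gives $(r_\nu-C')_+\le\Delta+2\sqrt{C'\Delta}$. Therefore
$$\int|r_\nu-C'|\,d\nu=e(t)+2\int(r_\nu-C')_+\,d\nu\le3e(t)+4\sqrt{C'e(t)},$$
and so
$$\int_1^T\!\!\int|r_\nu(x,t)-C|\,\nu(dx)\,\frac{dt}t\le c\sqrt\tau\,\log T .$$

*Choice of scale.* Put $L=\tau^{-1/4}$. For small $\epsilon$, the interval $[0,\log T]$ contains at least $(\log T)/(4L)$ disjoint intervals of length $2L$. Hence for some $s$, the function
$$h(x)=\int_{-L}^L|r_\nu(x,se^v)-C|\,dv$$
satisfies $\int h\,d\nu\le c\tau^{1/4}$. Dilating $\nu$ by $\sqrt s$, we may take $s=1$.

*Choice of location.* For every $\theta$,
$$\int\frac{\omega(\theta-x)}{\nu(B(x,1))}\,\nu(dx)\le c .\tag{3}$$
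To see this, partition $\mathbb R^k$ into cubes of diameter one. A cube $Q$ contributes at most $\sup_{x\in Q}\omega(\theta-x)$, and these suprema have a bounded sum.

Integrate (3) against $(1+\tau^{-1/4}h(\theta))\,\nu(d\theta)$. By Fubini's theorem there is an $x$ for which $\mu_\tau=\nu(x+\cdot)/\nu(B(x,1))$ satisfies
$$\mu_\tau(B(0,1))=1,\qquad\int\omega\,d\mu_\tau\le c,\qquad\int\omega(\theta)\int_{-L}^L|r_{\mu_\tau}(\theta,e^v)-C|\,dv\,\mu_\tau(d\theta)\le c\tau^{1/4}.$$
Along a sequence $\tau\to0$, these measures converge vaguely to a tempered $\mu$ with $\mu(B(0,1))\ge1$. By Lemma 2(c), $r_\mu(\theta,e^v)=C$ for almost every $(\theta,v)$ with respect to $\mu\otimes dv$. By continuity, $\mu$ is a $C$-equalizer. ∎

LEMMA 4: *If a $C$-equalizer exists on $\mathbb R^k$, then $C$ is an integer.*

PROOF: Let $\mu$ be the equalizer, $V$ its support and $F=F_\mu$. For all $x$ and $t$,
$$\log\mu\big(B(x,t^{-1/2})\big)-k-1\ \le\ F(x,t)\ \le\ \log G_{t/2}(x).\tag{4}$$
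The first inequality follows by restricting the integral defining $G_t$ to the ball. The second follows from Jensen's inequality, since $EG_t(x+t^{-1/2}W)=2^{-k/2}G_{t/2}(x)$. By Lemma 2(a),
$$F(x,t)=F(x,1)-\tfrac C2\log t\qquad(x\in V).\tag{5}$$

*Every nonempty, bounded, relatively open part of $V$ has dimension $C$.* For $x$ in a bounded subset of $V$, (4) and (5) give $\mu(B(x,s))\le cs^C$ and $G_{t/2}(x)\ge ct^{-C/2}$. Take $t=s^{-2}\log^2(1/s)$ with $s$ small. The complement of $B(x,s)$ contributes at most $e^{-ts^2/8}G_1(x)$ to $G_{t/2}(x)$, which is smaller than every power of $s$. Thus $\mu(B(x,s))=s^{C+o(1)}$ uniformly in $x$.

Now take a maximal $s$-separated subset of the given part. The balls of radius $s/3$ around its points are disjoint and have bounded total mass. The balls of radius $s$ cover a fixed set of positive mass. The subset therefore has $s^{-C+o(1)}$ points.

*The support is an analytic variety.* If $x\notin V$, then $G_{t/2}(x)$ decays exponentially in $t$. By (4), the identity in (5) then fails for large $t$. Hence $V$ is exactly the real zero set of
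$$Q(x)=\sum_{j\ge2}a_j\Big(F(x,j)-F(x,1)+\tfrac C2\log j\Big)^2,\qquad a_j>0 .$$
By Lemma 2(b), we can choose $a_j$ so that the $j$th term has modulus at most $2^{-j}$ on the ball of radius $j$ in $\mathbb C^k$. Then $Q$ is entire.

*Some relatively open part of $V$ is a manifold.* Let $m\le k$ be the least integer such that, for some open $U$ meeting $V$, the set $V\cap U$ lies in an $m$-dimensional embedded analytic submanifold $\Sigma$. After shrinking, we may assume that $\Sigma\subset U$ is connected and covered by one chart.

Suppose $Q$ does not vanish identically on $\Sigma$. Let $q\ge1$ be the least order of vanishing of $Q|_\Sigma$ at points of $V\cap U$, attained at $x$. All derivatives of order $q-1$ in the chart vanish on $V\cap U$, and one of them has nonzero gradient at $x$. The implicit function theorem then places $V$, near $x$, in an analytic submanifold of dimension $m-1$. This contradicts the choice of $m$.

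Hence $V\cap U=\Sigma$. A small relatively open part of this set has dimension both $m$ and $C$. ∎

PROOF OF THEOREM 2: For an integer $C\le k$, use the uniform design on $[0,1]$ and the linear model of step functions on $k$ equal intervals. Let $C$ of the heights range over $[0,1]$ and set the others to zero. Local averages have risk $(C+o(1))/n$ and the class has dimension $C$. With Theorem 1, this gives $d_k(C)=C$.

If the second assertion failed for every $\eta$, Lemma 1 would supply the sets required in Lemma 3. A $C$-equalizer would exist, and $C$ would be an integer by Lemma 4. ∎

## 4 Implications on superefficiency

Theorem 2 also applies when the risk bound is only pointwise. Recall that the packing dimension $\dim_P$ of a set is the infimum, over countable covers by bounded sets, of the supremum of $\dim$ over the cover. It is at least the Hausdorff dimension (Mattila (1995, Chapter 5)).

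COROLLARY 1: *For a noninteger $C>0$, any smooth $k$-parameter model and any procedure $\delta$,*
$$\dim_P\Big\{\theta:\limsup_{n\to\infty}nR(f_\theta;n;\delta)\le C\Big\}\le C-\eta(C,k).$$

PROOF: Cover $\Theta$ by countably many compact balls $K$ on which the model is bi-Lipschitz. The set in question is covered by the countably many sets
$$\{\theta\in K:\ nR(f_\theta;n;\delta)\le C+\eta\text{ for all }n\ge N\},$$
and Theorem 2 applies to each. ∎

For one parameter, Theorem 1 says that an improvement by a fraction $\eta$ on the efficient risk costs at least $\eta$ in dimension. The true cost is much larger.

THEOREM 3: *There are absolute constants $c_1,c_2,\eta_0>0$ such that for $0<\eta\le\eta_0$,*
$$c_1\sqrt{\frac{\eta}{\log(1/\eta)}}\ \le\ 1-d_1(1-\eta)\ \le\ c_2\sqrt{\frac{\eta}{\log(1/\eta)}} .$$
*The second inequality is achieved, for any design, by a Cantor set of constant functions and a procedure whose risk on it is at most $(1-\eta)/n$ for every $n\ge1$.*

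REMARK: As in Corollary 1, the first inequality extends, with a smaller $c_1$, to the packing dimension of the set where $\limsup nR(f_\theta;n;\delta)\le1-\eta$.

PROOF: Write $\phi$ and $\phi_2$ for the $N(0,1)$ and $N(0,2)$ densities. Put $\lambda=\sqrt{\log(1/\eta)}$, with $\eta$ small.

*Low risk forces gaps.* Let $\ell=3\pi\eta^{-1/2}$ and $g=1/(4e^4\lambda)$. Suppose an estimator $T$ based on a $N(\theta,1)$ observation has risk at most $1-\eta$ on $S\subset\mathbb R$. We claim that every interval $J$ of length $2\ell$ contains an open interval of length $g$ that misses $S$.

Suppose not. Translate so that $J=[-\ell,\ell]$, and truncate $T$ to $J$. Its risk function is
$$R(\theta)=(\phi*T^2)(\theta)-2\theta(\phi*T)(\theta)+\theta^2,$$
and $R\le1-\eta$ on $S\cap J$. Let $q_0(x)=(2/\ell)\cos^2(\pi x/\ell)$ on $[-\ell/2,\ell/2]$, the prior used by Bickel (1981), and let $q=q_0*\phi$. The Fisher information of $q$ is at most that of $q_0$, which is $4\pi^2/\ell^2\le\eta/2$. The van Trees inequality (Gill and Levit (1995)) gives $\int Rq\ge1/(1+\eta/2)$. Thus $H=(R-1+\eta)q$ satisfies
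$$\|H\|_1\ge\int H\ge\eta/2,\qquad H\le0\text{ on }S\cap J.\tag{6}$$

The function $H$ is entire. Since $|\phi(x+iy)|=e^{y^2/2}\phi(x)$, for $|y|\le\lambda$ we have
$$\int|H(x+iy)|\,dx\le c\ell^2(1+y^2)e^{y^2}\le\eta^{-4}\|H\|_1 .$$
Consider the entire function $\Psi(z)=\int H(x+z)\operatorname{sign}H'(x)\,dx$. Its modulus is at most $\|H\|_1$ on the real axis. By the three lines theorem,
$$|\Psi(z)|\le\eta^{-4|\operatorname{Im}z|/\lambda}\|H\|_1\qquad(|\operatorname{Im}z|\le\lambda).$$
Cauchy's estimate on the circle of radius $1/\lambda$ gives
$$\|H'\|_1=\Psi'(0)\le e^4\lambda\|H\|_1 .$$

Partition $J$ into intervals with lengths in $[g,2g]$. Each contains a point where $H\le0$, so $\int_JH_+\le2g\|H'\|_1\le\|H\|_1/2$. It follows that
$$\int H=2\int H_+-\|H\|_1\le2\int_{|x|>\ell}|H| .$$
The right side is exponentially small in $\ell^2$. This contradicts (6) and proves the claim.

*Gaps reduce the dimension.* This step is the classical dimension bound for porous sets. Let $\mathcal F$ be 1-parametric with $\kappa(\mathcal F)\le1-2\eta$. Take $S$ from Lemma 1 with $\kappa_G(S)<1-\eta$. The claim applies to $\sqrt t\,S$ for all large $t$. Taking $s=g/(2\sqrt t)$, we see that for small $s$ every component of the open $s$-neighborhood of $S$ has length at most $4\ell s/g$.

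Let $v(s)$ be the measure of this neighborhood. The function $v$ is locally piecewise linear, and its slope is twice the number of components. Hence $sv'(s)\ge gv(s)/(2\ell)$ almost everywhere, and $v(s)=O(s^{g/(2\ell)})$. Thus $\dim S\le1-g/(2\ell)$. Replacing $2\eta$ by $\eta$ proves the first inequality.

*A function that exploits one gap.* For the construction, reset $\ell=(8\eta)^{-1/2}$ and $g=c_0/\lambda$, where $c_0$ is a large absolute constant. Fix $K(x)=(1-x^2)\psi(x)^2$, where $\psi$ is a real, even Schwartz function with compactly supported Fourier transform, rescaled so that $\int K>0$. Then
$$K(x)=\int_{-\Omega}^{\Omega}\hat K(\xi)\cos(\xi x)\,d\xi$$
for some $\Omega$ and some bounded $\hat K$. Choose $a\asymp1/g$ with $a\int\phi_2(x)K(x/g)\,dx=2$, and define
$$u(x)=\phi(x)\Big[a\int_{-\Omega}^{\Omega}\hat K(\xi)e^{\xi^2/g^2}\cos(2\xi x/g)\,d\xi-1\Big].$$
The convolution of $\phi$ with $\phi(x)\cos(2\xi x)$ is $e^{-\xi^2}\phi_2(x)\cos(\xi x)$. Therefore $(\phi*u)(x)=\phi_2(x)(aK(x/g)-1)$, and
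$$\int u=1,\qquad \phi*u\le-\phi_2\ \text{ outside }(-g,g),\qquad |u|\le b\phi,\tag{7}$$
where $b=e^{c/g^2}$. Choose $c_0$ so that $b^2\le\eta^{-1/4}$.

*The set and the estimator.* Let $S\subset[0,A]$ be the Cantor set obtained by repeatedly removing the middle fraction $p=18g/\ell\le1/3$. Its dimension is $\log2/\log(2/(1-p))\ge1-cp$, as required.

Every interval $J$ of length $\ell$ contains a gap of $\sqrt n\,S$ of length at least $p\ell/9=2g$. This is clear if $\sqrt n\,S$ misses the middle third of $J$ or has diameter at most $\ell/3$. Otherwise $J$ contains a construction interval of length at least $\ell/9$, and hence its central gap.

We can therefore choose points $x_j\in[2j\ell,(2j+1)\ell]$, $j\in\mathbb Z$, at distance at least $g$ from $\sqrt n\,S$. Let $N(y)=j+1$ on $[x_j,x_{j+1})$ and $U(x)=\int_{-\infty}^xu-\mathbf 1\{x\ge0\}$. Define
$$w(y)=\eta\Big[2\ell N(y)-y+2\ell\sum_jU(y-x_j)\Big].$$
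The jumps cancel, so $w$ is continuously differentiable. We have $|2\ell N(y)-y|\le2\ell$, and (7) gives $|U|\le cb\phi$. Also $\sum_j\phi(y-x_j)\le c$. Consequently,
$$w'(y)=-\eta+2\eta\ell\sum_ju(y-x_j),\qquad w(y)^2\le\eta+c\eta b^2\sum_j\phi(y-x_j).$$
For $Y\sim N(\theta,1)$ with $\theta\in\sqrt n\,S$, the identity of Stein (1981) and (7) give
$$E(Y+w(Y)-\theta)^2=1+E\big(2w'(Y)+w(Y)^2\big)\le1-\eta+\eta(cb^2-4\ell)\sum_j\phi_2(\theta-x_j)\le1-\eta .$$
For constant regression functions with values in $S$, apply this estimator to $\sqrt n$ times the sample mean and divide by $\sqrt n$. ∎

## 5 Beyond smooth models

Smoothness cannot be dropped from Theorem 2. A moving cusp already gives equality at fractional dimensions.

THEOREM 4: *Let $P_X$ be uniform on $[0,1]$. For every real $C\ge1$, there is a uniformly bounded class with $\dim\mathcal F=\kappa(\mathcal F)=C$. Moreover, for every $A>0$,*
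$$\sup_\delta\ \dim\mathcal F(\{C/n\};\delta)=C .$$

REMARK: The likelihood ratio asymptotics in Step 1 below are classical for cusp models (Prakasa Rao (1968), Ibragimov and Hasminskii (1981)). We include the short argument needed here.

PROOF: First let $1<C<2$, and put $H=1/C$ and $\alpha=H-1/2\in(0,1/2)$. View $[0,1]$ as a circle, with $|x-u|$ the circular distance, and let $f_u(x)=|x-u|^\alpha$. A change of variable shows that, as $|u-u'|\to0$,
$$\|f_u-f_{u'}\|^2\sim b|u-u'|^{2H},\qquad b=\int_{\mathbb R}(|z-1|^\alpha-|z|^\alpha)^2dz<\infty .$$
The two sides are comparable for all $u,u'$, so the class has dimension $C$. Also $\|f_u-f_{u'}\|_\infty\le|u-u'|^\alpha$.

Give $u$ the uniform prior. By rotation invariance, the posterior mean of $f_u$ has a risk $r_n$ that does not depend on $u$. Let $I_n$ be the mutual information between $u$ and $Z^n$, and put $\Delta_n=I_{n+1}-I_n$.

*Step 1: $I_n-(C/2)\log n$ converges.* For $|v|\le n^{C/2}/2$, let $d_v=f_{vn^{-C/2}}-f_0$ and
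$$\Lambda_n(v)=\exp\Big(\sum_i\varepsilon_id_v(X_i)-\tfrac12\sum_id_v(X_i)^2\Big).$$
Then $I_n=(C/2)\log n-E\log\int\Lambda_n$. The sums $\sum_id_v(X_i)d_{v'}(X_i)$ have convergent means, and their variances tend to zero because $\|d_v\|_\infty\to0$. Since $\log\Lambda_n$ is Gaussian given the design, its finite-dimensional distributions converge.

Pinsker's inequality and the identity $E\Lambda_n(v)^{1/2}=(Ee^{-d_v(X)^2/8})^n$ give
$$E|\Lambda_n(v)-\Lambda_n(v')|\le c|v-v'|^H,\qquad E\Lambda_n(v)^{1/2}\le e^{-c|v|^{2H}} .$$
Let $J$ be an interval of length at most one, at distance at least an integer $j\ge1$ from zero. Comparison with a Riemann sum of $j^8$ terms yields
$$E\Big(\int_J\Lambda_n\Big)^{1/2}\le cj^{-4H}+j^4e^{-cj^{2H}}\le cj^{-2}.$$
Thus $\int\Lambda_n$ is approximated in probability, uniformly for large $n$, by finite Riemann sums. It therefore converges in law.

Its logarithm is bounded in $L_2$. For the positive part, use $E(\int\Lambda_n)^{1/2}\le c$. For the negative part, use $\log\int\Lambda_n\ge\int_0^1\log\Lambda_n$ and $E\log^2\Lambda_n(v)\le c$ on $[0,1]$. Hence $E\log\int\Lambda_n$ converges.

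*Step 2: $\limsup n\Delta_n\le C/2$.* The observations are conditionally i.i.d., so $\Delta_n$ is nonincreasing. For $0<\beta<1$,
$$(n-\lfloor\beta n\rfloor)\Delta_n\le I_n-I_{\lfloor\beta n\rfloor}\longrightarrow\tfrac C2\log(1/\beta).$$
Now let $\beta\uparrow1$.

*Step 3: from information to risk.* Condition on $(Z^n,X_{n+1})$. Let $\xi$ be $f_u(X_{n+1})$ minus its posterior mean, let $V$ be its variance, and let $\xi'$ be an independent copy. Note that $|\xi|\le1$. The information between $\xi$ and $\xi+\varepsilon$ equals $V/2$ minus the Kullback–Leibler divergence of the law of $\xi+\varepsilon$ from $N(0,1)$. That divergence is at most the chi-square divergence, which is $Ee^{\xi\xi'}-1\le V^2$. Hence
$$\Delta_n\ge r_n/2-EV^2 .$$

Let $u'$ be a conditionally independent draw from the posterior. For any $\tau>0$,
$$EV^2\le\tfrac14E\big(f_u(X_{n+1})-f_{u'}(X_{n+1})\big)^4\le\tfrac12\tau^{2\alpha}r_n+P(|u-u'|>\tau).$$
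The statistic $n^{-1}\sum_jY_je^{2\pi iX_j}$ is an average of sub-Gaussian variables with mean $ae^{2\pi iu}$, where $a=\int f_0(x)\cos(2\pi x)\,dx<0$. Its argument locates $u$ to within $\tau/2$, except with exponentially small probability. The same holds for $u'$, because $(u',Z^n)$ and $(u,Z^n)$ have the same law. So $P(|u-u'|>\tau)=o(1/n)$. Letting $\tau\to0$ gives $\limsup nr_n\le C$, and Theorem 1 gives $\kappa=C$.

*Other values of $C$.* Integers are covered by the step functions in the proof of Theorem 2. Otherwise write $C=C_0+m$ with $1<C_0<2$ and $m$ an integer, and split $[0,1]$ into $m+1$ equal intervals. Use a rescaled cusp family on the first and arbitrary constants in $[0,1]$ on the others. The dimensions add. Each interval receives $(1+o(1))n/(m+1)$ observations outside an event of probability $o(1/n)$, so separate estimation has risk at most $(C_0+m+o(1))/n$.

*All sample sizes.* Let $1\le C'<C$ and take the class constructed for $C'$. Some procedure has risk at most $C/n$ on it for all $n\ge N$, say. Cover the class by finitely many $L_2$ balls of radius $\min(A,\sqrt{C/N})$, and keep a piece of full dimension. Translate the center of its ball to zero, and output zero when $n<N$. This places a set of dimension $C'$ inside $\mathcal F(\{C/n\};\delta)$. For $C=1$, use constant functions and the sample mean. Theorem 1 gives the matching upper bound. ∎

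For small $C$, even the logarithmic order in Yang's bound is too large. Let $m(s)$ be the minimum mean squared error for estimating a uniform sign $\sigma$ from $\sqrt s\,\sigma+W$, and put
$$c_*=\max_{s>0}s\,m(s).$$
Numerically, $c_*\approx0.48$.

THEOREM 5: *For any design, a class that is bounded in $L_2$ and has $\kappa(\mathcal F)<c_*$ is a finite subset of $L_2$. For every $C>c_*$, some procedure has $\dim\mathcal F(\{C/n\};\delta)>0$.*

PROOF: We first check that $m$ is convex. Guo, Wu, Shamai and Verdú (2011) show that $m''=E(2M_2^3-M_3^2)$, where $M_j$ is the $j$th central posterior moment. For a uniform sign, this is a positive multiple of
$$\int(3\operatorname{sech}^5z-2\operatorname{sech}^3z)\,e^{-z^2/(2s)}\,dz .$$
The bracket has integral $\pi/8$ and changes sign once as $|z|$ increases, from positive to negative. The weight decreases in $|z|$, so $m''>0$.

A bounded class with finite $\kappa$ is totally bounded by Theorem 1. If it is infinite, it contains pairs $f,g$ with $a=\|f-g\|/2>0$ arbitrarily small. The uniform prior on such a pair gives
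$$R(\mathcal F;n)\ge a^2E\,m\Big(\tfrac14\sum_i(f-g)^2(X_i)\Big)\ge a^2m(na^2).$$
Choosing $n$ so that $na^2$ tends to a maximizer of $s\,m(s)$ shows that $\kappa(\mathcal F)\ge c_*$.

For the second assertion, take the constant functions $(A/2)\sum_{j\ge0}\sigma_j\beta^j$, with $\sigma_j=\pm1$ and $\beta$ small. They form a set of dimension $\log2/\log(1/\beta)$. After rescaling the sample mean, we observe $Y=\theta+W$, where $\theta=\sum_j\sigma_ja_j$ and $a_j=A\sqrt n\,\beta^j/2$.

Let $j$ be the first index with $a_j\le\beta^{-1/2}$. Write $\theta=z+\sigma_ja_j+e$, where $z$ is the sum of the earlier terms and $|e|\le2\sqrt\beta$. Let $\hat z$ be the possible value of $z$ nearest to $Y$, and use the estimator
$$\hat\theta=\hat z+a_j\tanh\big(a_j(Y-\hat z)\big).$$
If $j=0$, then $\hat z=z=0$. Otherwise the possible values of $z$ are at least $a_{j-1}$ apart. Then $\hat z\ne z$ forces $|W|\ge a_{j-1}/4\ge\beta^{-1/2}/4$, and on this event $|\hat\theta-\theta|\le c|W|$. Its contribution to the risk tends to zero with $\beta$.

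With $z$ in place of $\hat z$ and with $e=0$, the risk would be $a_j^2m(a_j^2)\le c_*$. For all $a>0$ and all $y$,
$$|a\tanh(ay)-\sigma a|\le1+4|y-\sigma a| ,$$
as one sees by separating the cases $|y-\sigma a|\ge a/2$ and $|y-\sigma a|<a/2$. Since $\int(1+4|x|)^2|\phi(x-e)-\phi(x)|\,dx\to0$ as $e\to0$, the shift $e$ changes the risk by $o(1)$, uniformly in $a_j$. The normalized risk is therefore at most $c_*+o(1)$ as $\beta\to0$, uniformly in $n$. ∎

For unrestricted classes, then, the bound of Theorem 1 is exact for $C\ge1$, while only dimension zero occurs for $C<c_*$. We have not determined whether $\dim\mathcal F=\kappa(\mathcal F)$ is possible in the remaining range $[c_*,1)$. By Theorem 2, no $k$-parametric class can be an example.
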